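# Inverse Reinforcement Learning from Arbitrary Demonstrators: The Price of Suboptimality Is a Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what is lost statistically when inverse reinforcement learning (IRL) has no optimal demonstrator. Consider any discounted Markov decision process with known transitions, countably many states and finitely many actions, and any class of bounded rewards. We prove that matching an *arbitrary* demonstrator on this class is as hard as learning its *convex hull* from an *optimal* demonstrator. At every sample size, the two minimax risks agree up to a cubic factor in the effective horizon, logarithmic factors and a negligible additive term. Thus, for convex reward classes, suboptimality does not slow the expected rate of learning. We also introduce a combinatorial dimension that characterizes which classes are learnable and gives the minimax rate of each class, up to logarithmic factors when the horizon and the number of actions are fixed. Counterexamples show that both the convex hull and a polynomial horizon factor are necessary.

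## 1 Introduction

IRL uses demonstrations to find behavior that is good under an unobserved reward. Classical theory treats the demonstrator as optimal [2], whereas human raters and robot operators make mistakes that are hard to model. Kim et al. [1] therefore dispense with a behavioral model. They keep only a declared bound on each demonstrator's suboptimality and study the rewards consistent with these bounds. Their guarantees concern finite state spaces and exact occupancy measures, and do not cover their algorithm for function approximation.

This leaves a basic question. *For which reward classes can one learn from finitely many imperfect demonstrations, and how much does the imperfection cost?* Results for finite classes suggest a large cost: the worst-case error after $N$ demonstrations deteriorates from order $1/N$ to order $1/\sqrt N$ [5, 6].

We answer the question class by class.

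1. **An equivalence.** The minimax regret against arbitrary demonstrators for a class $\mathcal R$ is comparable to the minimax regret against optimal demonstrators for $\operatorname{conv}(\mathcal R)$ (Theorem 3.1). In contextual bandits, the two differ only by logarithmic factors.
2. **A characterization.** One scale-sensitive dimension of $\operatorname{conv}(\mathcal R)$ determines learnability and the minimax rate (Theorem 3.4 and Corollary 3.5).
3. **Rates faster than $1/\sqrt N$ for arbitrary demonstrators.** For example, $\beta$-smooth rewards on a $p$-dimensional state space admit expected regret $\widetilde O(N^{-\min\{1,\beta/p\}})$ under any known dynamics (Section 4).

**Related work.** Matching a demonstrator's return is the goal of apprenticeship learning [3, 4], whose standard analysis estimates that return at rate $1/\sqrt N$. For contextual bandits with finite reward classes, Joshi et al. [5] interpolate between the fast and slow rates according to the demonstrator's suboptimality. Chakraborty and Ma [6] prove corresponding lower bounds for worst-case classes of a given size. Dewasurendra [7] obtains fast rates for infinite classes from optimal demonstrations, under a sufficient condition on uniform metric entropy.

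Two characterizations are close to ours. Hanneke et al. [8] characterize realizable one-step learning with sets of correct answers. They show that their dimensions do not determine agnostic learnability, and they rule out certain dimensions when answer sets may be infinite. Hu et al. [9] characterize outcome indistinguishability, a two-sided requirement imposed on all tests simultaneously, by the fat-shattering dimension up to polynomial factors in the accuracy. Our results cover real-valued rewards and stochastic dynamics, and identify the rate itself. They include learnable classes of infinite fat-shattering dimension.

The proofs borrow several ideas:

- turning a learner into a random cover [10, 11];
- conditioning until a posterior stabilizes [12, 13];
- comparing two random halves of a sample [14];
- using shattered sets as a potential [15, 16];
- constructing a policy one time step at a time [17].

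The main new ingredient is Lemma A.2, which bounds the value of observing the demonstrator at test time without a square-root loss.

**Organization of the paper.** Section 2 defines the two learning problems. Section 3 states the results, and Section 4 applies them. The appendices contain the proofs.

## 2 Preliminaries

We write $\log$ for the base-two logarithm and $[n]=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Discounted Markov decision processes (MDPs) and suboptimality gaps

Fix a countable state space $S$, an action set $A$ of size $2\le k<\infty$, a known transition kernel $P$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$.

We represent discounting by termination. After action $a_h$ in state $s_h$, the episode moves to a terminal state $\bot$ with probability $1-\gamma$. Otherwise it moves according to $P(\cdot\mid s_h,a_h)$. The initial distribution $\mu$ is an arbitrary unknown distribution on $S\cup\{\bot\}$, and an episode starting at $\bot$ is empty. Contextual bandits are the case $\gamma=0$.

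Policies may use the history and private randomness. For $r:S\times A\to[0,1]$, define

$$
v_r^\pi(s)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{h:\,s_h\ne\bot}r(s_h,a_h)\ \Big|\ s_0=s\Big]\in[0,1].
$$

Let $v_r^\star=\sup_\pi v_r^\pi$, which some deterministic stationary policy attains at all states. Set $J_r(\pi)=\mathbb E_\mu v_r^\pi$ and $\operatorname{SubOpt}_\mu(r,\pi)=\mathbb E_\mu[v_r^\star-v_r^\pi]$. The gap of an action is

$$
g_r(s,a)=v_r^\star(s)-(1-\gamma)r(s,a)-\gamma\sum_{s'}P(s'\mid s,a)v_r^\star(s')\in[0,1].
$$

By telescoping, $\operatorname{SubOpt}_\mu(r,\pi)$ is the expected sum of the gaps along an episode of $\pi$.

### 2.2 IRL from optimal and from arbitrary demonstrators

Let $\mathcal R\subseteq[0,1]^{S\times A}$ be a known nonempty class, and let $\bar{\mathcal R}$ be the set of its finite convex combinations. A learner observes $N$ independent episodes of a demonstrator $\pi_e$ started from $\mu$. It sees no rewards and outputs a policy $\hat\pi$. Its *regret* is $J_r(\pi_e)-J_r(\hat\pi)$. Define

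$$
\mathcal E_N(\mathcal R)=\inf_{\text{learners}}\ \sup_{\mu,\ \pi_e,\ r\in\mathcal R}\ \mathbb E\big[J_r(\pi_e)-J_r(\hat\pi)\big].
$$

Define $\mathcal E_N^\star(\mathcal R)$ in the same way, with the restriction $\operatorname{SubOpt}_\mu(r,\pi_e)=0$.

For fixed $(\mu,\pi_e)$, the data do not depend on $r$ and the regret is linear in $r$. Hence

$$
\mathcal E_N^\star(\bar{\mathcal R})\le\mathcal E_N(\bar{\mathcal R})=\mathcal E_N(\mathcal R).\tag{1}
$$

This model includes multiple demonstrators. Suppose each episode comes from demonstrator $j$ with probability $w_j$, and demonstrator $j$ is at most $\epsilon^j$-suboptimal, as in [1]. The mixture is itself a policy. Any upper bound on regret therefore bounds the learner's suboptimality after adding $\sum_jw_j\epsilon^j$. The learner needs neither the identities nor the declared levels.

## 3 IRL from arbitrary demonstrators

Throughout this section, $N\ge1$ and $\varepsilon\in(0,1/2]$ are arbitrary, and $L=\log(2Hk/\varepsilon)$. Taking $\varepsilon=(2N)^{-2}$ makes the additive terms below negligible.

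### 3.1 Equivalence with optimal demonstrations

Our main result reverses (1).

**Theorem 3.1.** *For every MDP and every reward class,*

$$
\mathcal E_N^\star(\bar{\mathcal R})\ \le\ \mathcal E_N(\mathcal R)\ \le\ CH^3L^{13}\,\mathcal E_N^\star(\bar{\mathcal R})+\varepsilon.
$$

Appendix B contains the proof. There is no dependence on the number of states, and the number of actions enters only through $L$. In particular, a slow expected rate against suboptimal demonstrators always reflects a convex hull that is slow to learn from optimal ones.

**Necessity of the hull and of the horizon.** Neither can be removed from the theorem.

**Proposition 3.2.**

*(a) For every integer $q\ge2$, there is a class with $\gamma=0$ and $\mathcal E_N^\star(\mathcal R)\le q^2/(N+1)$ for which, at every $N$, every learner has worst-case expected regret at least $1-2/q$ against demonstrators that are only $1/q$-suboptimal.*

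*(b) For all $H\ge2$ and $N\ge1$, there are an MDP with $\log k=O(\log(NH))$ and a class such that $\mathcal E_N(\mathcal R)\ge1/8$ and $\mathcal E_N^\star(\bar{\mathcal R})\le1/H+3/N$.*

The constructions are in Appendix D.

### 3.2 A dimension that determines the rate

**Definition 3.3 (Gap dimension).** Let $\alpha>0$. A set $F$ of rewards *$\alpha$-shatters* a sequence of states $s_1,\dots,s_n\in S$, with repetitions allowed, if for every $(a_1,\dots,a_n)\in A^n$ some $r\in F$ satisfies

$$
g_r(s_i,a_i)\ge\alpha\qquad\text{for all }i\in[n].
$$

Let $d(\alpha)$ be the supremum of the lengths of sequences $\alpha$-shattered by $\bar{\mathcal R}$, and put

$$
\kappa_N=\sup_{\alpha>0}\ \alpha\min\{N,d(\alpha)\}.
$$

In words, every choice of actions on a shattered sequence is wrong at all of its states under some reward.

**Theorem 3.4.** *For every MDP and every reward class,*

$$
\frac{1}{32Hk^2\log k}\cdot\frac{\kappa_N}{N}\ \le\ \mathcal E_N^\star(\bar{\mathcal R})\ \le\ \mathcal E_N(\mathcal R)\ \le\ CkH^4L^{15}\,\frac{\kappa_N}{N}+\varepsilon.
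$$

Call a class *learnable* if any prescribed regret and failure probability can be achieved with a sample size independent of $\mu$, the demonstrator and the reward.

**Corollary 3.5.** *The following are equivalent:*

1. *$\mathcal R$ is learnable from arbitrary demonstrators.*
2. *$\bar{\mathcal R}$ is learnable from optimal demonstrators.*
3. *$d(\alpha)<\infty$ for every $\alpha>0$.*

Both statements are proved in Appendix C.

### 3.3 Policy covers and the learner

Both theorems pass through the number of bits needed to describe a good policy. For $x\ge0$, define

$$
D(x)=\sup_\mu\ \inf_\Pi\ \sup_{r\in\bar{\mathcal R}}\ \mathbb E\min_{\pi\in\Pi}\operatorname{SubOpt}_\mu(r,\pi),
\qquad
\Lambda_N=\sup_{0\le x\le N}xD(x).
$$

The infimum ranges over random nonempty finite sets of policies with $\mathbb E\log|\Pi|\le x$. The function $D$ is nonincreasing and at most one.

**Theorem 3.6.** *For every MDP and every reward class,*

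$$
\frac{\Lambda_N}{4HN\log k}\ \le\ \mathcal E_N^\star(\bar{\mathcal R})\ \le\ \mathcal E_N(\mathcal R)\ \le\ CH^2L^{12}\frac{\Lambda_N}{N}+\varepsilon.
$$

*Moreover, for each $\delta\in(0,1)$ there is a learner whose regret, on every instance and with probability at least $1-\delta$, is at most the right-hand side plus $CHL\sqrt{\ln(1/\delta)/N}$.*

The proof occupies Appendices A and B. The upper bounds of Theorems 3.1 and 3.4 inherit the same high-probability form. A square-root confidence term is unavoidable in general [6], but here it is not multiplied by the complexity of the class.

**Proof idea.** By minimax duality, it suffices to consider a prior over instances. The learner then plans with the posterior mean reward, which lies in $\bar{\mathcal R}$.

An agent that could see the demonstrator's actions during the test episode would do at least as well as the demonstrator. We take this information away one bit at a time and compensate with more training episodes. The additional episodes may raise the value of the informed agent, reduce the value of the bit, or leave the posterior stable. A stable posterior in which the bit remains valuable forces large policy covers. A potential argument shows that only polylogarithmically many batches are needed.

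**Limitations.** The learner is obtained from a minimax theorem, and we make no claim about running time. The guarantees concern matching the demonstrators, rather than exceeding them or identifying the reward. The transition kernel is known, and the risks are worst-case over initial distributions. The exponents of $H$, $k$ and $L$ are not optimized.

## 4 Examples

**Smooth rewards.** Let $S$ be the rational points of $[0,1]^p$. Let $\mathcal R$ contain all rewards for which each $r(\cdot,a)$ is the restriction of a function in the unit Hölder ball of order $\beta$. Fix $k$, $p$ and $\beta$. The class is convex and has a uniform $\rho$-net of log-size $O(\rho^{-p/\beta})$ [18]. The optimal policies of this net give $D(x)=O(x^{-\beta/p})$. For every transition kernel, Theorem 3.6 yields

$$
\mathcal E_N(\mathcal R)=\widetilde O\big(H^2N^{-\min\{1,\beta/p\}}\big).
$$

For $\gamma=0$ and $k=2$, disjoint signed bumps added to the constant $1/2$ give $d(\alpha)=\Omega(\alpha^{-p/\beta})$ for small $\alpha$. The exponent is therefore optimal by Theorem 3.4. When $\beta>p/2$, the expected regret is smaller than the $N^{-1/2}$ error of estimating the demonstrator's return under even one known reward.

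**Small classes of optimal policies.** Suppose a finite set $\Pi$ contains, for each $r\in\bar{\mathcal R}$, a policy optimal at all states. Then $\Lambda_N\le\log|\Pi|$, so $\mathcal E_N(\mathcal R)\le CH^2L^{12}\log|\Pi|/N+\varepsilon$. The demonstrator need not belong to $\Pi$ or be close to it.

**Finite reward classes.** For $\gamma=0$ and $k=2$, an $\alpha$-shattered sequence of length $n$ forces the differences $r(\cdot,1)-r(\cdot,2)$ to have Rademacher average at least $\alpha$. That average is at most $\sqrt{2\ln|\mathcal R|/n}$. Thus $\kappa_N\le\sqrt{2N\ln|\mathcal R|}$, which recovers the rate of [4] up to logarithmic factors.

**Classes of infinite fat-shattering dimension.** In a contextual bandit, add an action whose reward is an arbitrary function bounded by the average reward of the other actions. This can make the fat-shattering dimension infinite, but it does not increase $\Lambda_N$.

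## 5 Conclusion

Up to horizon and logarithmic factors, giving up the optimal demonstrator has the same effect on expected regret as convexifying the reward class. The gap dimension of the convex hull determines both whether learning is possible and how fast it can be. Efficient learners and the exact horizon dependence remain open.

## References

[1] K. Kim, S. Deshmukh, N. Vlassis, J. Zhang. Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach. arXiv:2605.30903, 2026.

[2] A. Ng, S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.

[3] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[4] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[5] N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

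[6] C. Chakraborty, C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.

[7] P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

[8] S. Hanneke, F. Mansouri, A. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

[9] L. Hu, C. Peale, O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. ALT, 2022.

[10] G. Benedek, A. Itai. Learnability with respect to fixed distributions. Theoretical Computer Science, 1991.

[11] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[12] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[13] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

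[14] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[15] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. JMLR, 2012.

[16] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[17] S. Ross, D. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[18] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk, 1959.

[19] K. Fan. Minimax theorems. PNAS, 1953.

## A The value of one demonstrated bit

For a fixed state $s$, the map $\rho\mapsto v_\rho^\star(s)$ is a supremum of nonnegative linear functionals. It is therefore convex, positively homogeneous, subadditive and monotone.

Throughout this appendix, $r$ is random and takes finitely many values in $\bar{\mathcal R}$. All its conditional means therefore lie in $\bar{\mathcal R}$.

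**Lemma A.1 (Few bits are contested).** *Fix states $s_1,\dots,s_n\in S\cup\{\bot\}$ and $\alpha>0$. Let $z\in\{0,1\}^n$ be jointly distributed with $r$. Write $r_T=\mathbb E[r\mid z_T]$, $-i=[n]\setminus\{i\}$ and $f_i(\rho)=v_\rho^\star(s_i)$. Call $i$ contested if, given $z_{-i}$, both values of $z_i$ have probability at least $1/4$ and*

$$
\mathbb E[f_i(r_{[n]})\mid z_{-i}]-f_i(r_{-i})\ge\alpha.
$$

*With $\Gamma=\sum_i\mathbb E[f_i(r_{[n]})-f_i(r_{\{i\}})]$, the expected number of contested indices is at most*

$$
n/4+(16\Gamma+1024\Lambda_n)/\alpha.
$$

*Proof.* Let $\mu$ be the empirical distribution of the states. Take a random cover $\Pi$ with $\mathbb E\log|\Pi|\le n/64$ and error at most $D(n/64)\le64\Lambda_n/n$, omitting an arbitrarily small slack. Let $T$ be a uniformly random subset of $[n]$, with $\Pi$, $T$ and $(r,z)$ independent. Let $\hat\pi\in\Pi$ minimize $\operatorname{SubOpt}_\mu(r_T,\cdot)$, so that $\hat\pi$ is a function of $(\Pi,T,z_T)$. Define

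$$
e_i(\pi)=f_i(r_{[n]})-v^\pi_{r_{[n]}}(s_i)\ge0,\qquad B(\pi)=\{i:e_i(\pi)\ge\alpha\}.
$$

For fixed $T\ni i$, Jensen's inequality gives $\mathbb E f_i(r_T)\ge\mathbb E f_i(r_{\{i\}})$. Every summand of $\Gamma$ is nonnegative, and the value of a policy is linear in the reward. Hence

$$
\mathbb E\sum_{i\in T}e_i(\hat\pi)\le\Gamma+n\,\mathbb E\operatorname{SubOpt}_\mu(r_T,\hat\pi)\le\Gamma+64\Lambda_n.
$$

For any fixed set $B$, we have $\mathbb E_T2^{|B\setminus T|/2-|B\cap T|}\le1$, because $(\sqrt2+1/2)/2<1$. Condition on $(z,\Pi)$, sum over the sets $B(\pi)$ with $\pi\in\Pi$, and apply Jensen's inequality. This gives

$$
\mathbb E|B(\hat\pi)\setminus T|\le2\,\mathbb E\log|\Pi|+2\,\mathbb E|B(\hat\pi)\cap T|\le\frac n{32}+\frac{2(\Gamma+64\Lambda_n)}\alpha.
$$

Now condition on $(\Pi,T,z_{-i})$, with $i\notin T$ contested. The policy $\hat\pi$ is fixed, and its value under $r_{-i}$ is at most $f_i(r_{-i})$. So the conditional mean of $e_i(\hat\pi)$ is at least $\alpha$. At least one value of $z_i$ then puts $i$ in $B(\hat\pi)$, and that value has probability at least $1/4$. Since $i\notin T$ with probability $1/2$ independently of $z$, the expected number of contested indices is at most $8\,\mathbb E|B(\hat\pi)\setminus T|$. ∎

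For the next lemma, let $X_0,\dots,X_{N-1}$ be episodes that are exchangeable conditionally on $r$. Let $W_i=W(X_i)$ be a statistic that determines a state $s(W_i)$, and let $b_i=b(X_i)\in\{0,1\}$. Put $f(\rho)=v_\rho^\star(s(W_0))$ and

$$
\mathcal F_t=\sigma(W_0,X_1,\dots,X_t),\qquad
u_t=\mathbb E f(\mathbb E[r\mid\mathcal F_t]),\qquad
u_t^+=\mathbb E f(\mathbb E[r\mid\mathcal F_t,b_0]).
$$

Both sequences lie in $[0,1]$ and are nondecreasing.

**Lemma A.2 (Training data replace a test-time bit).** *For each integer $\ell\ge1$ there is an integer $B_\ell=O(\ell^6)$ such that, for all integers $t,m\ge0$ with $t+B_\ell m\le N-1$,*

$$
u_t^+-u_{t+B_\ell m}\le C\Big(2^{-\ell}+\ell^2\frac{\Lambda_{m+1}}{m+1}\Big).
$$

*Proof.* Append an independent uniform random number to each $X_i$. This changes neither sequence. Within this proof, set

$$
\varepsilon=2^{-\ell},\quad
\lambda=\frac{\Lambda_{m+1}}{m+1},\quad
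\theta=\frac{10^{-4}}\ell,\quad
\eta=\frac1{8(\ell+1)^2},\quad
\xi=\frac{\eta\theta^2}4,\quad
M=\lceil\ell/\xi\rceil.
$$

Thus $M=O(\ell^5)$. Steps 1–4 prove that, for every $t$ with $\tau=t+Mm\le N-1$,

$$
u_\tau^+-u_\tau\le8(u_\tau^+-u_t^+)+C(\varepsilon+\ell^2\lambda).\tag{2}
$$

Step 5 removes the first term on the right.

**Step 1: a potential.** Let $Y=f(\mathbb E[r\mid\mathcal F_\tau,b_0])$. For $\mathcal F_t\subseteq\mathcal G\subseteq\mathcal F_\tau$ and $\omega=(\omega_0,\omega_1)\in[0,1]^2$, define

$$
\begin{aligned}
p_{\mathcal G}(\omega)&=\mathbb E[\omega_{b_0}\mid\mathcal G],\\
F_{\mathcal G}(\omega)&=f(\mathbb E[\omega_{b_0}r\mid\mathcal G]),\\
c_{\mathcal G}(\omega)&=\mathbb E[\omega_{b_0}Y\mid\mathcal G]-F_{\mathcal G}(\omega).
\end{aligned}
$$

We have $0\le F_{\mathcal G}\le p_{\mathcal G}$. By Jensen's inequality, $c_{\mathcal G}(\omega)\in[0,1]$ is a supermartingale in $\mathcal G$. It is superadditive in $\omega$, hence monotone in $\omega$. Put

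$$
\bar c_{\mathcal G}=c_{\mathcal G}(1,1),\qquad\Delta_{\mathcal G}=c_{\mathcal G}(1,0)+c_{\mathcal G}(0,1).
$$

For $t\le t'\le\tau$, homogeneity gives

$$
\mathbb E\bar c_{\mathcal F_{t'}}=u_\tau^+-u_{t'},\qquad
\mathbb E\Delta_{\mathcal F_{t'}}=u_\tau^+-u_{t'}^+\le u_\tau^+-u_t^+.\tag{3}
$$

Let $\Omega$ list the vectors $(2^{-i},0)$, $(2^{-i},1)$, $(0,2^{-i})$ and $(1,2^{-i})$ for $0\le i\le\ell$. Let $Z^1,\dots,Z^{8(\ell+1)}$ list the supermartingales $c(\omega)+\varepsilon$ and $p(\omega)+\varepsilon$ for $\omega\in\Omega$. They take values in $[\varepsilon,2]$ and include both $\bar c+\varepsilon$ and the constant $1+\varepsilon$. Define

$$
\Psi=(\bar c+\varepsilon)^{1-1/(\ell+1)}\prod_i(Z^i)^\eta.
$$

Since $(2/\varepsilon)^{1/(\ell+1)}=2$,

$$
(\bar c+\varepsilon)/2\le\Psi\le2(\bar c+\varepsilon).\tag{4}
$$

Also $\Psi=\prod_i(Z^i)^{w_i}$ with $w_i\ge\eta$ and $\sum_iw_i=1$. Weighted geometric means are concave and increasing, so $\Psi$ is a supermartingale.

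Divide the interval from $t$ to $\tau$ into $M$ stages of length $m$. Consider a stage from $\mathcal G=\mathcal F_{t'}$ to $\mathcal G^+=\mathcal F_{t'+m}$. Call it *calm* on the $\mathcal G$-measurable event

$$
\mathbb E[\Psi_{\mathcal G^+}\mid\mathcal G]\ge(1-\xi)\Psi_{\mathcal G}.
$$

We claim that on this event, for every $\mathcal G\subseteq\mathcal G'\subseteq\mathcal G^+$ and every $i$,

$$
\mathbb E\big[|Z^i_{\mathcal G'}-Z^i_{\mathcal G}|\ \big|\ \mathcal G\big]\le\theta Z^i_{\mathcal G}.\tag{5}
$$

Put $x_i=Z^i_{\mathcal G'}/Z^i_{\mathcal G}$. One of these ratios is identically one, and (5) is trivial for it. For any other $i$, move weight $\eta$ from each of $x_i$ and the constant ratio onto their geometric mean $\sqrt{x_i}$. The AM–GM inequality gives

$$
\prod_jx_j^{w_j}\le\sum_jw_jx_j-\eta(\sqrt{x_i}-1)^2.
$$

Given $\mathcal G$, the left side has mean at least $1-\xi$, and each $x_j$ has mean at most one. Hence $(\sqrt{x_i}-1)^2$ has mean at most $\theta^2/4$, while $(\sqrt{x_i}+1)^2$ has mean at most $4$. Cauchy–Schwarz proves (5).

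**Step 2: a balanced split.** We omit the subscript $\mathcal G$. Call the stage *active* if it is calm and $\bar c-\Delta\ge(\bar c+\varepsilon)/2$. On this event $\bar c\ge\varepsilon$, and monotonicity of $F$ gives

$$
\varepsilon\le\bar c-\Delta=F(1,0)+F(0,1)-F(1,1)\le\min\{p(1,0),p(0,1)\}.
$$

Suppose $p(0,1)\le p(1,0)$; the other case is symmetric. Let $I$ be the largest integer with $2^{-I}p(1,0)\ge p(0,1)$. Then $0\le I\le\ell$. Consider the following $I+1$ pairs $(\omega,\omega')$:

$$
\big((2^{-i},0),(2^{-i},1)\big)\quad(1\le i\le I),\qquad\big((2^{-I},0),(0,1)\big).
$$

For each pair, the vectors $\omega$, $\omega'$ and $\omega+\omega'$ lie in $\Omega$. The masses $p(\omega)$ and $p(\omega')$ are at least $\varepsilon$ and within a factor of two of each other. Define

$$
j=F(\omega)+F(\omega')-F(\omega+\omega')=c(\omega+\omega')-c(\omega)-c(\omega').
$$

By homogeneity, the $I+1$ values of $j$ telescope to $\bar c-\Delta$. Choose a pair maximizing $j$ by a fixed rule, and put $q=p(\omega+\omega')$. Let $\alpha$ be the power of two with $2\alpha\le j/q<4\alpha$. Then

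$$
\bar c+\varepsilon\le4\ell j\le16\ell\alpha q.\tag{6}
$$

Since $\varepsilon/(2\ell)\le j/q\le1$, the scale $\alpha$ takes $O(\ell)$ possible values.

**Step 3: active stages contribute little.** Fix $\alpha$. Let $E$ be the event that the stage is active with this scale, and put $Q=\mathbb E[\mathbf 1_Eq]$.

The event $E$ and the chosen pair are functions of $(X_1,\dots,X_{t'},W_0)$. Apply the same functions with $W_i$ in place of $W_0$, for each $i$ in

$$
\mathcal I=\{0,t'+1,\dots,t'+m\}.
$$

If the event fails for $i$, set $z_i=*$. Otherwise use the random number appended to $X_i$ to set $z_i=0$ with probability $\omega_{b_i}$, to set $z_i=1$ with probability $\omega'_{b_i}$, and to set $z_i=*$ with the remaining probability. Here $(\omega,\omega')$ is the pair chosen for $i$. The construction is symmetric in the $m+1$ indices.

Condition on $X_1,\dots,X_{t'}$ and on $(W_i,\mathbf 1\{z_i\ne*\})_{i\in\mathcal I}$. Apply Lemma A.1 to the indices with $z_i\ne*$, take expectations, and divide by $m+1$. Exchangeability and $\mathbb P(z_0\ne*)=Q$ give

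$$
\mathbb P(z_0\ne*,\ 0\text{ is contested})\le Q/4+(16\Gamma_0+1024\lambda)/\alpha,\tag{7}
$$

where $\Gamma_0$ is the expected contribution of index $0$ to $\Gamma$.

Let $\mathcal G'=\sigma(\mathcal G,(W_i,z_i)_{i\in\mathcal I\setminus\{0\}})\subseteq\mathcal G^+$. In this application, $r_{[n]}=\mathbb E[r\mid\mathcal G',z_0]$, while $r_{\{0\}}$ conditions on at least $(\mathcal G,z_0)$. Jensen's inequality, (5) and (6) therefore yield

$$
\begin{aligned}
\Gamma_0
&\le\mathbb E\,\mathbf 1_E\big[F_{\mathcal G'}(\omega)+F_{\mathcal G'}(\omega')-F(\omega)-F(\omega')\big]\\
&=\mathbb E\,\mathbf 1_E\big[c(\omega)+c(\omega')-c_{\mathcal G'}(\omega)-c_{\mathcal G'}(\omega')\big]\\
&\le2\theta\,\mathbb E[\mathbf 1_E(\bar c+\varepsilon)]\le32\theta\ell\alpha Q.
\end{aligned}
$$

Thus $16\Gamma_0/\alpha\le0.06\,Q$.

Next consider the five processes $Z^i$ associated with $c(\omega)$, $c(\omega')$, $c(\omega+\omega')$, $p(\omega)$ and $p(\omega')$. Given $\mathcal G$, on $E$, apply (5) and Markov's inequality. With probability at least $3/4$, all five change by a relative amount at most $20\theta$ between $\mathcal G$ and $\mathcal G'$.

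Write $j'$ and $q'$ for the values of $j$ and $q$ at $\mathcal G'$, using the same pair. On the event just described,

$$
|j'-j|\le60\theta(\bar c+\varepsilon)\le0.024\,j,
$$

and both masses change by a relative amount at most $40\theta\le0.004$. Given $\mathcal G'$ and $z_0\ne*$, each value of $z_0$ then has probability at least $1/4$. The Jensen gap in Lemma A.1 equals $j'/q'$, which is at least $\alpha$. So index $0$ is contested whenever $z_0\ne*$, an event of conditional probability $q'\ge0.99q$.

The left side of (7) is therefore at least $0.7Q$, which gives $\alpha Q\le C\lambda$. Using (6) and summing over the $O(\ell)$ scales,

$$
\mathbb E[\mathbf 1\{\text{active}\}(\bar c+\varepsilon)]\le C\ell^2\lambda.\tag{8}
$$

**Step 4: contraction.** Let $\psi_i=\mathbb E\Psi_{\mathcal F_{t+im}}$. If a stage is not calm, $\Psi$ is at most $1/\xi$ times its conditional expected decrease. If it is calm but not active, then $\bar c+\varepsilon\le2(\Delta+\varepsilon)$. Together with (3), (4) and (8), this gives

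$$
\psi_i\le\frac{\psi_i-\psi_{i+1}}\xi+R,\qquad R=4(u_\tau^+-u_t^++\varepsilon)+C\ell^2\lambda.
$$

Equivalently, $\psi_{i+1}-R\le(1-\xi)(\psi_i-R)$. As $\psi_0\le2$, we obtain $\psi_M\le R+2\varepsilon$. By (3) and (4), $u_\tau^+-u_\tau\le2\psi_M$. This proves (2).

**Step 5: removing the factor eight.** Put $B_\ell=6(\ell+1)M$, $t_i=t+iMm$ and $y_i=u_{t_i}^+-u_t^+\in[0,1]$. Applying (2) between $t_i$ and $t_{i+1}$ gives

$$
u_{t_{i+1}}-u_t^+\ge8y_i-7y_{i+1}-C(\varepsilon+\ell^2\lambda).
$$

Suppose $8y_i-7y_{i+1}<-\varepsilon$ for every $i<6(\ell+1)$. Then $y_{i+1}+\varepsilon>(8/7)(y_i+\varepsilon)$ at each step. Since $(8/7)^6>2$, the last value of $y_i+\varepsilon$ exceeds $2^{\ell+1}\varepsilon=2$, which is impossible. Hence $8y_i-7y_{i+1}\ge-\varepsilon$ for some such $i$. Monotonicity of $u$ completes the proof. ∎

## B Proofs of Theorems 3.6 and 3.1

**Upper bound: reduction to a prior.** Fix $\delta\in(0,1]$; the case $\delta=1$ will give the bound in expectation. For an instance $\vartheta=(\mu,\pi_e,r)$, let $\mathsf P_\vartheta$ be the law of one episode. Call $(\vartheta,\mathsf Q)$ *admissible* if $\mathsf Q$ is an exchangeable law of $(X_0,\dots,X_{N-1})$ with $\mathsf Q\le\mathsf P_\vartheta^N/\delta$.

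It suffices to find one learner whose expected regret under every admissible pair satisfies the claimed bound. To see this, absorb the learner's randomness into its output policy and average over permutations of the data. The regret becomes a symmetric function of the data, with unchanged expectation under each admissible pair. If it exceeded the bound with probability at least $\delta$, conditioning on that event would give an admissible pair violating the bound.

Consider deterministic learners that map the data, the initial state and the current state to an action. They form a countable product of copies of $A$, which is compact. For each admissible pair, expected regret is continuous on this space by dominated convergence. Probability measures on the space form a weakly compact convex set.

Fan's minimax theorem [19] permits exchanging a minimum over a compact convex set with a supremum over a convex set when the payoff is affine in both arguments and continuous in the first. It thus suffices to construct a learner for each finitely supported prior on admissible pairs.

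Fix such a prior and put $\zeta=\sqrt{\ln(1/\delta)/N}$. For each pair and each $t\le N/2$, the chain rule, convexity of relative entropy and exchangeability give

$$
(N-t)\,\mathbb E_{\mathsf Q}\operatorname{KL}\big(\mathsf Q(X_0\in\cdot\mid X_1,\dots,X_t)\,\|\,\mathsf P_\vartheta\big)\le\ln(1/\delta).
$$

By Pinsker's inequality, replacing $X_0$ with a fresh episode from $\mathsf P_\vartheta$ changes the law of $(\vartheta,X_0,\dots,X_t)$ by at most $\zeta$ in total variation.

**Upper bound: removing the demonstrator's actions.** Write $X_0=(s_0,a_0,s_1,\dots)$, padded after termination with $\bot$, a fixed action and zero rewards. Let $\mathcal H_h=(s_0,a_0,\dots,s_h)$ and define

$$
U_h(t)=\mathbb E\,v^\star_{\mathbb E[r\mid X_1,\dots,X_t,\mathcal H_h]}(s_h).
$$

Define $U_h^+(t)$ by conditioning on $a_h$ as well. These are the best expected values from $s_h$ of a policy selected using the indicated information. Let $\rho_h$ be the prior mean of the demonstrator's true expected reward at step $h$, multiplied by $1-\gamma$.

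An agent knowing $a_h$ can play it and then follow the policy that attains $U_{h+1}(t)$ for the resulting history. Its expected value is at most $U_h^+(t)$. Compare this value with the corresponding terms along $X_0$:

- Its expected immediate reward is within $\zeta$ of $\rho_h$.
- The continuation value averaged over the true transition, minus the continuation value at the recorded $s_{h+1}$, lies in $[-1,1]$. This difference has mean zero for a fresh episode, so its mean for $X_0$ is at least $-2\zeta$.

Therefore, for $t\le N/2$,

$$
U_h^+(t)\ge\rho_h+U_{h+1}(t)-3\zeta.\tag{9}
$$

Set $H'=\lceil H\ln(2/\varepsilon)\rceil$, $k'=\lceil\log k\rceil$ and $n=H'k'=O(HL^2)$. Choose $\ell=O(L)$ with $Cn2^{-\ell}\le\varepsilon/2$, where $C$ is the constant of Lemma A.2. Put $m=\lfloor N/(2nB_\ell)\rfloor$, and let $e$ be the error bound of that lemma.

Encode actions with $k'$ bits. Apply Lemma A.2 to the bits of $a_h$ from last to first. Each time, $W$ consists of the history through $s_h$ and the earlier bits. This gives

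$$
U_h(t+k'B_\ell m)\ge U_h^+(t)-k'e.\tag{10}
$$

Combine (9) and (10) for $h=H'-1,\dots,0$, starting from $U_{H'}(0)\ge0$. At most $t_0=nB_\ell m\le N/2$ training episodes are used, and

$$
U_0(t_0)\ge\mathbb E J_r(\pi_e)-\gamma^{H'}-ne-3H'\zeta.
$$

On a new episode starting at $s$, let the learner follow a deterministic stationary optimal policy for $\mathbb E[r\mid X_1,\dots,X_{t_0},s_0=s]$. It acts arbitrarily if the conditioning event is null. Its true expected return is at least $U_0(t_0)-\zeta$.

We have $\gamma^{H'}\le\varepsilon/2$ and $N/(2nB_\ell)\le m+1\le N$. The expected regret is therefore at most

$$
\varepsilon+Cn^2\ell^2B_\ell\frac{\Lambda_N}N+(3H'+1)\zeta
\le\varepsilon+CH^2L^{12}\frac{\Lambda_N}N+CHL\zeta.
$$

**Lower bound.** Fix $x\le N$ and let $m=\lfloor x/(H\log k)\rfloor\le N$. We first show that

$$
D(x)\le\mathcal E_m^\star(\bar{\mathcal R}).\tag{11}
$$

Fix $\mu$ and an $m$-episode learner. Draw in advance the initial states, termination times, random numbers driving the transitions, and the learner's seed. Every assignment of actions to the time steps now determines a dataset and an output policy.

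Let $\Pi$ contain all these outputs. Then $\mathbb E\log|\Pi|\le mH\log k\le x$. For each $r\in\bar{\mathcal R}$, one of the datasets is the one generated by a deterministic optimal demonstrator for $r$. This proves (11).

Next take any $N$-episode learner. Put $q=(m+1)/(2N)$ and $\mu'=q\mu+(1-q)\delta_\bot$. In a sample from $\mu'$, the number of draws from the first component is at most $m$ with probability at least $1/2$. Conditional on that event, the sample can be simulated from $m$ episodes started from $\mu$.

Regret against an optimal demonstrator is nonnegative, and $\operatorname{SubOpt}_{\mu'}=q\operatorname{SubOpt}_\mu$. Consequently,

$$
\mathcal E_m^\star(\bar{\mathcal R})\le\frac{4N}{m+1}\mathcal E_N^\star(\bar{\mathcal R}).
$$

Since $x\le(m+1)H\log k$, equation (11) gives $\Lambda_N\le4HN\log k\cdot\mathcal E_N^\star(\bar{\mathcal R})$. With (1), this proves Theorem 3.6. Substituting this inequality into the upper bound proves Theorem 3.1. ∎

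## C Proofs of Theorem 3.4 and Corollary 3.5

**Lemma C.1 (One-step covers).** *Suppose $d=d(\alpha)<\infty$. For every distribution $\nu$ on $S$ and every $\beta\in(0,1/2]$, there is a random set of at most $2^{Ckd\log^2(1/\beta)}$ maps $\varphi:S\to A$ such that each $r\in\bar{\mathcal R}$ satisfies*

$$
\mathbb E\min_\varphi\ \nu\{s:g_r(s,\varphi(s))\ge\alpha\}\le3\beta.
$$

*Proof.* For $F\subseteq\bar{\mathcal R}$, let $P_j(F)$ be the probability that $F$ $\alpha$-shatters $j$ independent states from $\nu$, with $P_0(F)=\mathbf 1\{F\ne\emptyset\}$. Put

$$
\Phi(F)=\sum_{j\ge0}(2/\beta)^jP_j(F),\qquad F_{s,a}=\{r\in F:g_r(s,a)\ge\alpha\}.
$$

For nonempty $F$, we have $1\le\Phi(F)\le(1+2/\beta)^d$.

A sequence shattered by some $F_{s,a}$ is shattered by $F$. If all $k$ sets $F_{s,a}$ shatter it, then $F$ also shatters its extension by $s$. It follows that

$$
\sum_a\Phi(F_{s,a})\le(k-1)\Phi(F)+e_F(s),
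$$

where $e_F\ge0$ and $\mathbb E_\nu e_F\le(\beta/2)\Phi(F)$. By Markov's inequality, $\nu\{e_F>\Phi(F)/2\}\le\beta$.

Let $\varphi_F(s)$ minimize $\Phi(F_{s,a})$ over $a$. For $r\in F$, call $s$ *useful* if $e_F(s)\le\Phi(F)/2$ and $g_r(s,\varphi_F(s))\ge\alpha$. At a useful state, the update $F\leftarrow F_{s,\varphi_F(s)}$ retains $r$ and multiplies $\Phi$ by at most $1-1/(2k)$. Starting from $\bar{\mathcal R}$, there can be at most $T=2kd\ln(1+2/\beta)$ such updates. If $d=0$, no state is useful, and the single map $\varphi_{\bar{\mathcal R}}$ suffices.

Otherwise, use $n=\lceil3(T+\log(1/\beta))\rceil$ rounds, each with $\lceil1/\beta\rceil$ fresh states from $\nu$. Include $\varphi_F$ for every $F$ obtainable by, in each round, either doing nothing or updating at one of that round's states. This gives at most $(\lceil1/\beta\rceil+1)^n$ maps, as required.

For a given $r$, update at a useful sampled state whenever possible. Stop once the useful states have mass at most $\beta$; the current map then has error at most $2\beta$. Before stopping, each round contains a useful state with conditional probability at least $1/2$. The probability of never stopping is at most

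$$
\mathbb P(\operatorname{Bin}(n,1/2)\le T)\le2^T(3/4)^n\le\beta.\qquad∎
$$

**Upper bound of Theorem 3.4.** Fix $\mu$ and $\alpha$ with $d(\alpha)<\infty$. Put $H'=\lceil H\ln(2/\varepsilon)\rceil$ and $\beta=\varepsilon/(6H)$. Build policies one step at a time. For each prefix $(\varphi_0,\dots,\varphi_{h-1})$ with $h<H'$, apply Lemma C.1 independently to the law of $s_h$ conditional on $s_h\ne\bot$, using any law if that event is null. Extend the prefix by every resulting map, and act arbitrarily from step $H'$ onward.

The resulting cover has log-size at most $Bd(\alpha)$, where $B=CkHL^3\ge1$. For a given reward, choose the map with the smallest error at each step. Summing the gaps gives

$$
D(Bd(\alpha))\le H(\alpha+3\beta)+\gamma^{H'}\le H\alpha+\varepsilon.
$$

Now let $x\le N$ and $0<\alpha<(D(x)-\varepsilon)/H$. The preceding bound forces $Bd(\alpha)>x$, so $\kappa_N\ge\alpha x/B$. Therefore

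$$
\Lambda_N\le CkH^2L^3\kappa_N+N\varepsilon.
$$

Use this inequality at accuracy $\varepsilon/(CH^2L^{12})$, with $C$ sufficiently large, and use Theorem 3.6 at accuracy $\varepsilon/2$. Both logarithmic parameters are $O(L)$, which proves the upper bound.

**Lower bound of Theorem 3.4.** Let $s_1,\dots,s_n$ be $\alpha$-shattered, with $1\le n\le N$, and let $\mu$ be their empirical distribution. Draw $a\in A^n$ uniformly, and let $r_a$ be a witnessing reward. For a policy with first-action distribution $\pi(\cdot\mid s)$, put $Y_\pi=\sum_i\pi(a_i\mid s_i)$. Then $\operatorname{SubOpt}_\mu(r_a,\pi)\ge\alpha Y_\pi/n$.

The summands are independent, lie in $[0,1]$ and have mean $1/k$. Hence $\mathbb E e^{-Y_\pi}\le\exp(-(1-e^{-1})n/k)$. For a random cover independent of $a$ with $\mathbb E\log|\Pi|\le n/(2k)$, Jensen's inequality gives

$$
\mathbb E\min_{\pi\in\Pi}Y_\pi\ge(1-e^{-1})\frac nk-\mathbb E\ln|\Pi|\ge\frac n{4k}.
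$$

Thus $D(n/(2k))\ge\alpha/(4k)$, and so $\Lambda_N\ge\kappa_N/(8k^2)$. The lower bound now follows from Theorem 3.6. ∎

**Proof of Corollary 3.5.** The dimension is finite at every positive scale exactly when $\kappa_N/N\to0$. In that case $\Lambda_N/N\to0$ by the bound above. Theorem 3.6, applied to $\bar{\mathcal R}$, then gives both forms of learnability. Conversely, regret is at most one, so either form of learnability makes the corresponding minimax expected regret tend to zero. Theorem 3.4 then forces $\kappa_N/N\to0$. ∎

## D Proof of Proposition 3.2

**Part (a).** Let $S=\mathbb N$ and $n=q^2$, and let $A$ consist of the subsets of $[n]$. For $T\subseteq[n]$ of size $n-q$ and $\varphi:S\to T$, define

$$
r_{T,\varphi}(s,a)=\mathbf 1\{\varphi(s)\in a\subseteq T\}.
$$

Given optimal demonstrations, always play the union of the demonstrated sets. This union lies in $T$. It can fail on a fresh state only if a fresh optimal demonstration there contains an item absent from the other $N$ demonstrations. By exchangeability, this has probability at most $n/(N+1)$.

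For the lower bound, let $\mu$ be uniform on $M$ states, where $n$ divides $M$. Choose uniformly a labeling $y$ of these states that uses each item of $[n]$ equally often. Choose $T$ uniformly and independently. Set $\varphi(s)=y(s)$ when $y(s)\in T$, and draw all other values of $\varphi$ independently and uniformly from $T$. The demonstrator plays $\{y(s)\}$ and has return exactly $1-1/q$.

The data are independent of $T$. As $M\to\infty$ with $N$ fixed, a fresh state is unseen with probability tending to one. At an unseen state, the posterior law of $(T,\varphi(s))$ converges to that of a uniform $T$ and a uniform element of $T$. Under this law, a set of size $x\ge1$ earns expected reward at most

$$
(1-1/q)^x\frac{x}{n-q}=\frac{x(1-1/q)^{x-1}}n\le\frac1q.
$$

The worst-case expected regret is therefore at least $1-2/q$.

**Part (b).** Let $n=\lceil50NH\rceil$, and let $p$ be the least power of two with $p\ge1200nN^2$. Take $S=\mathbb F_p$ and $A=\mathbb F_p\cup\{+,-\}$. Every nonterminal transition is uniform on $S$. For each polynomial $\varphi$ of degree less than $n$, let $\sigma(\varphi)\in\{+,-\}$ be a fixed balanced function of its coefficient of degree $n-1$. Define

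$$
r_\varphi(s,a)=\tfrac23\mathbf 1\{a=\varphi(s)\}+\mathbf 1\{a=\sigma(\varphi)\}.
$$

Choose $\varphi$ uniformly, let $\mu$ be uniform on $S$, and let the demonstrator play $\varphi(s)$. Its return is $2/3$. With probability at least $49/50$, the data contain fewer than $n$ states. In that case the sign is uniform given the data, and so is the value of $\varphi$ at any unseen state. The learner's expected return is at most $1/2+n/p+1/50$. Thus $\mathcal E_N(\mathcal R)\ge1/8$.

Now consider a mixture of the rewards with weights $w_\varphi$. The better sign earns a constant reward $m\ge\max\{1/2,\max_\varphi w_\varphi\}$. Put

$$
e(s)=\sum_{\varphi\ne\varphi'}w_\varphi w_{\varphi'}\mathbf 1\{\varphi(s)=\varphi'(s)\}.
$$

Distinct polynomials agree at fewer than $n$ points, so the uniform mean of $e$ is at most $n/p$. Since $\sum_\varphi w_\varphi^2\le m$, every field action earns at most $\frac23(\sqrt m+\sqrt{e(s)})$.

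For $m\ge1/2$, we have $m-\frac23\sqrt m>0.028$. A field action can therefore be optimal only where $e(s)\ge1/600$, which holds on at most half the states. Moreover, always playing the better sign loses at most $1/H$ at the first step, and at most $\sqrt{n/p}\le1/N$ in total afterward.

Since $H\ge2$, each optimal demonstration displays an optimal sign at its second step with probability at least $\mu(S)/4$. The learner always plays the first sign it observes. The event that it observes none contributes at most $\mu(S)(1-\mu(S)/4)^N\le2/N$ to the expected regret. Hence $\mathcal E_N^\star(\bar{\mathcal R})\le1/H+3/N$. ∎
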